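# The leading-order marginal likelihood of the Poisson intrinsic conditional autoregressive model for rare events on the torus, and the error of its Laplace approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the marginal likelihood of Poisson counts with sum-zero constrained intrinsic conditional autoregressive random effects of precision $\tau$. Bayesian model selection requires this integral, which is commonly replaced by a Laplace approximation. We consider $m$ events on the $n$ sites of a four-neighbor square lattice on the torus, with a flat prior on the intercept and with $\tau$ and the exposures bounded away from zero and infinity. We obtain explicit formulas for the logarithms of the marginal likelihood and of its Laplace approximation. Both have error $o\{m\log(n/m)\}$ as $n/m\to\infty$, uniformly over all data sets. Their terms agree for clusters of at most $4\pi\tau$ events, and the Laplace term is too large for bigger clusters. Consequently, for any fixed proper prior on $\tau$ with zero in its support, once $n/m$ exceeds a constant the Laplace Bayes factor favors the spatial model over the nonspatial model for every data set. The correct leading term is a multiple of the maximum penalized log-likelihood at a shifted precision.

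*Key words and phrases.* Areal data, Bayes factors, Gaussian free field, ICAR models, Laplace approximation.

## 1 Introduction

Intrinsic conditional autoregressive (ICAR) random effects are a standard description of spatial dependence in counts (Besag, York and Mollié, 1991). Keefe, Ferreira and Franck (2018) specified the sum-zero constrained ICAR prior as the singular Gaussian distribution $N(0,\tau^{-1}H^+)$, and Ferreira (2019) identified it as the prior implied by centering on the fly. A main purpose of this specification is to define the marginal likelihood, and hence Bayes factors. For Gaussian data the marginal likelihood is explicit, and objective Bayesian methods have been built on it (Keefe, Ferreira and Franck, 2018, 2019). Ferreira (2019) closes by noting that there is no explicit expression for other data, and suggests Laplace approximations. Here we compute the leading terms of the log marginal likelihood and of its Laplace approximation, for rare Poisson events on a square toroidal lattice.

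The difficulty is that there are many more random effects than events, so standard expansions do not apply. The analyses of Shun and McCullagh (1995) and Ogden (2021) guarantee accuracy when the information about each random effect grows. Nevertheless, the Laplace approximation is routinely applied to sparse counts, notably as the first step of the integrated nested Laplace approximation (Rue, Martino and Chopin, 2009). Taylor and Diggle (2014) examined that method by simulation for gridded point patterns.

The closest mathematical work concerns Liouville field theory. The planar ICAR model approximates the de Wijs process, or Gaussian free field (Besag and Mondal, 2005), and our integral is a lattice version of a Liouville correlation function. David, Kupiainen, Rhodes and Vargas (2016) and David, Rhodes and Vargas (2016) constructed these functions for a fixed set of points satisfying the bounds of Seiberg (1990). Baverez and Wong (2018) found precise asymptotics on the sphere when two of four points merge, and Lacoin, Rhodes and Vargas (2022) studied the limit of small coupling. The constant $b$ below, including its change of form at strong coupling, is known from this theory and from the study of freezing (Carpentier and Le Doussal, 2001; Daviaud, 2006). For one merging pair, our formula gives the same power as Baverez and Wong (2018), without their logarithmic correction. Our contributions are a formula that is uniform in the number and arrangement of the points at every coupling, and the corresponding formula for the Laplace approximation.

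The two formulas have direct statistical consequences. Suppose that $\tau$ has a fixed proper prior with mass arbitrarily near zero, such as a gamma prior. If events are sufficiently rare, the Laplace Bayes factor reports strong evidence of spatial dependence whatever the data. For independent Poisson counts with a small common mean it grows exponentially in the number of sites, while the exact Bayes factor tends to zero. If the lattice is refined with the number of events fixed, the approximate posterior of $\tau$ collapses to zero, again whatever the data.

Sections 2 and 3 define the model and the approximation. Section 4 states and proves the two theorems, and Section 5 derives their consequences. Section 6 discusses limitations. The lemmas are proved in the Appendix.

## 2 Poisson model with ICAR random effects

The sites are the $n=N^2$ points of $(\mathbb Z/N\mathbb Z)^2$, each with four neighbors, and $|\cdot|$ is Euclidean distance on the torus $(\mathbb R/N\mathbb Z)^2$. The matrix $H$ has $4$ on the diagonal, $-1$ for neighbors, and $0$ elsewhere. Its eigenvalues are $s_1\ge\dots\ge s_{n-1}>s_n=0$, and $H^+$ is its Moore–Penrose inverse. Given known exposures $E_i$, the counts are conditionally independent with

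$$y_i\mid\eta\sim\text{Poisson}(E_ie^{\eta_i}),\qquad \eta=\beta\mathbf 1+\phi,\qquad \phi\sim N(0,\tau^{-1}H^+),$$

and $\beta$ has prior density $1$. Write $\Omega=n^{-1}\prod_{k<n}s_k$. The marginal likelihood is

$$p(y\mid\tau)=\Big(\frac{\tau}{2\pi}\Big)^{(n-1)/2}\Omega^{1/2}\int_{\mathbb R^n}p(y\mid\eta)\,e^{-\tau\eta'H\eta/2}\,d\eta. \tag{1}$$

We assume that $m=\sum_i y_i\ge1$, so that (1) is finite.

List the events as $x_1,\dots,x_m$, with site $i$ repeated $y_i$ times, and define

$$L=(n/m)^{1/2},\qquad \ell=\log L,\qquad k_j(r)=\#\{j':|x_{j'}-x_j|\le r\}\ge 1 .$$

Thus $L$ is the spacing that the events would have if they were evenly spread.

Fix $\kappa>1$. Throughout, all $E_i$ lie in $[\kappa^{-1},\kappa]$, and so does $\tau$ unless it is being integrated against a prior. Constants $C$ depend only on $\kappa$, and $L$ is assumed large. The symbol $o(m\ell)$ denotes a quantity whose ratio to $m\ell$ tends to zero as $L\to\infty$, **uniformly in $N$, $m$, $y$, $\tau$ and the exposures**. In particular, $m$ may be bounded or arbitrarily larger than $L$.

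## 3 Laplace approximation

The maximum penalized log-likelihood is

$$M(\tau)=\max_\eta\Big\{\log p(y\mid\eta)-\frac\tau2\eta'H\eta\Big\}.$$

The maximizer $\hat\eta$ is unique. The fitted values $\hat\mu_i=E_ie^{\hat\eta_i}$ satisfy

$$\tau H\hat\eta=y-\hat\mu,\qquad \mathbf 1'\hat\mu=m. \tag{2}$$

For positive semidefinite $K$, put $\Lambda(K)=\log\{\det(H+K)/\Omega\}$. Expanding the logarithm of the integrand in (1) to second order at $\hat\eta$ gives the Laplace approximation

$$\tilde p(y\mid\tau)=(2\pi/\tau)^{1/2}\exp\{M(\tau)-\Lambda(\hat V)/2\},\qquad \hat V=\operatorname{diag}(\hat\mu)/\tau. \tag{3}$$

By linear invariance, this is also the Laplace approximation in $(\beta,\phi)$ under the sum-zero constraint.

## 4 Limiting marginal likelihood

Let $\gamma=(2\pi\tau)^{-1/2}$. Put $b=2+\gamma^2/2$ if $\gamma\le2$, and $b=2\gamma$ if $\gamma>2$. For $a>0$ and $k\ge1$, define

$$I_a(k)=\max_{0\le q\le1}\Big(aq-\frac{\gamma^2kq^2}{2}\Big)=\begin{cases}a-\gamma^2k/2,&\gamma^2k\le a,\\ a^2/(2\gamma^2k),&\gamma^2k>a,\end{cases} \tag{4}$$

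$$J(k)=\begin{cases}2-\gamma^2(k-1)/2,&k\le4\pi\tau,\\ (1+4\pi\tau)/k,&k>4\pi\tau.\end{cases}$$

**Theorem 4.1.** *Under the assumptions of Section 2, as $L\to\infty$,*

$$\log p(y\mid\tau)=-\sum_{j=1}^m\int_1^L I_b\{k_j(r)\}\frac{dr}r+o(m\ell).$$

**Theorem 4.2.** *Under the same assumptions, as $L\to\infty$,*

$$M(\tau)=-\sum_{j=1}^m\int_1^L I_2\{k_j(r)\}\frac{dr}r+o(m\ell),$$

$$\log\tilde p(y\mid\tau)=-\sum_{j=1}^m\int_1^L J\{k_j(r)\}\frac{dr}r+o(m\ell).$$

The proofs use four auxiliary facts and six lemmas. Upper bounds come from spreading each event over a range of distances. Lower bounds come from a trial field built from nearest-neighbor distances.

Let $\delta_x$ be the unit vector at $x$, let $\langle z\rangle=\max(1,|z|)$ and $\log_+=\max(\log,0)$, and write $\|u\|^2=u'H^+u$. If $\mathbf 1'u=0$, then $|u'f|\le\|u\|(f'Hf)^{1/2}$ for every $f$.

Let $B(x,t)$ be the box of sites within sup-norm distance $t$ of $x$. For an integer $1\le t\le N/4$, its interior is $B(x,t-1)$. Let $G_{x,t}$ be the inverse of the restriction of $H$ to the interior, extended by zero. Let $\omega_{x,t}$ be the distribution of the site at which simple random walk from $x$ leaves the interior. A function $h$ on the box is harmonic if $Hh=0$ on the interior.

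**Auxiliary Fact 4.1** (Lawler and Limic, 2010, Chapters 4, 6 and 8). *We have $HG_{x,t}(x,\cdot)=\delta_x-\omega_{x,t}$. For $i,i'\in B(x,t)$,*

$$\omega_{x,t}(i)\le \frac Ct,\qquad 0\le2\pi G_{x,t}(i,i')\le\log\frac{Ct}{\langle i-i'\rangle},\qquad 2\pi G_{x,t}(x,i)\ge\log\frac t{\langle i-x\rangle}-C.$$

*If $h\ge0$ is harmonic on $B(x,t)$, then $|h(i)-h(x)|\le Ch(x)|i-x|/t$ on $B(x,t/2)$.*

**Auxiliary Fact 4.2** (Daviaud, 2006, Theorem 1.3, rescaled). *Let $\xi\sim N(0,\tau^{-1}G_{x,t})$ and fix $\alpha,\sigma\in(0,1)$. There is $c>0$ such that, for large $t$, with probability at least $1-e^{-c(\log t)^2}$, at least $t^{2(1-\alpha^2)-\sigma}$ sites of $B(x,\sigma t)$ satisfy $\xi_i\ge2\gamma\alpha\log t$. This probability does not depend on $\tau$.*

**Auxiliary Fact 4.3** (Šidák, 1967, integrated over level sets). *If $\xi$ is a centered Gaussian vector and the $f_i$ are nonnegative and nonincreasing, then $\mathbb E\prod_if_i(|\xi_i|)\ge\prod_i\mathbb Ef_i(|\xi_i|)$.*

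**Auxiliary Fact 4.4** (Golden, 1965; Thompson, 1965). *Symmetric matrices satisfy $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.*

Fix a small absolute constant $c_0>0$. For $1\le r\le N$, put $t_r=\lfloor c_0r\rfloor$ and $B_{x,r}=B(x,t_r)$. Let $\nu_{x,r}$ and $g_{x,r}$ be the averages of $\omega_{x,t}$ and $G_{x,t}(x,\cdot)$ over the integers $t\in[t_r/2,t_r]$. If $t_r=0$, put $\nu_{x,r}=\delta_x$ and $g_{x,r}=0$. Then $\nu_{x,r}$ is a probability vector on $B_{x,r}$, and this box lies within distance $r/10$ of $x$. By Auxiliary Fact 4.1, for $c_0$ small enough,

$$\nu_{x,r}(i)\le \frac C{r^2},\qquad Hg_{x,r}=\delta_x-\nu_{x,r},\qquad 0\le2\pi g_{x,r}(i)\le\log_+\frac r{\langle i-x\rangle}. \tag{5}$$

Now take $a\in\{2,b\}$. Let $q_j(r)=\min[1,a/\{\gamma^2k_j(r)\}]$, which is the maximizer in (4) at $k=k_j(r)$, and set

$$S_a=\sum_j\int_1^Lq_j(r)\frac{dr}r,\qquad U_a=\frac{\gamma^2}2\sum_j\int_1^Lk_j(r)q_j(r)^2\frac{dr}r.$$

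Both are $O(m\ell)$. The three leading terms in the theorems are, in order,

$$U_b-bS_b,\qquad U_2-2S_2,\qquad U_2-(2+\gamma^2/2)S_2.$$

Let $T=\lceil\sqrt\ell\rceil$ and $\mathcal R=\{L^{h/T}:h=0,\dots,T\}$. Since $q_j$ is nonincreasing, there is a probability vector $(w_{jr})_{r\in\mathcal R}$ with $\sum_{r'\ge r}w_{jr'}=q_j(r)$ for $r\in\mathcal R\setminus\{1\}$. Monotonicity also gives

$$\sum_{r>t}w_{jr}\le q_j(t)\quad(1\le t\le L),\qquad S_a-m\sqrt\ell\le\sum_{j,r}w_{jr}\log r\le S_a. \tag{6}$$

If $r\in\mathcal R\setminus\{1\}$ and a set $\mathcal J$ of events has diameter at most $r$, then $k_j(r)\ge|\mathcal J|$ on $\mathcal J$. Hence

$$\sum_{j\in\mathcal J}w_{jr}\le a/\gamma^2. \tag{7}$$

Define

$$\mu=\sum_{j,r}w_{jr}\nu_{x_j,r},\qquad F_{x,r}(\eta)=\log\sum_{i\in B_{x,r}}e^{\eta_i}-\nu_{x,r}'\eta,\qquad F=\sum_{j,r}w_{jr}F_{x_j,r}.$$

Note that $\mathbf 1'\mu=m$, and that adding a constant to $\eta$ does not change $F_{x,r}$. Finally, put $D_i=\min\{L,\min_j\langle i-x_j\rangle\}$ and $v_i=\log\max(1,y_i)$.

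**Lemma 4.1.** $\|y-\mu\|^2\le2\tau U_a$.

**Lemma 4.2.** *Uniformly in $\eta$,*

$$\log p(y\mid\eta)\le(y-\mu)'\eta-F(\eta)+o(m\ell),\qquad F(\eta)\ge2S_a-o(m\ell).$$

**Lemma 4.3.** *Let $a=b$ and $\phi\sim N(0,\tau^{-1}H^+)$. For each fixed $t>0$,*

$$\log\mathbb Ee^{-tF(\phi)}\le-tbS_b+o(m\ell).$$

**Lemma 4.4.** *We have $\sum_iD_i^{-2}\le Cm\ell$, $(\log D)'H(\log D)\le Cm\ell$ and $v'Hv\le8m$. There is a vector $\eta^{(a)}$ such that $\eta^{(a)}_i\le-a\log D_i+v_i+C$ and*

$$y'\eta^{(a)}-\sum_i\log y_i!-\frac\tau2\eta^{(a)\prime}H\eta^{(a)}\ge U_a-aS_a-o(m\ell).$$

**Lemma 4.5.** *There is a positive semidefinite $K$, with $H+K$ invertible, such that $\Lambda(K)=o(m\ell)$ and*

$$\{(H+K)^{-1}\}_{ii}\le(2\pi)^{-1}\log D_i+C\sqrt\ell\quad\text{for all } i.$$

**Lemma 4.6.** *Let $V$ be diagonal with positive entries $V_i$ and trace $m/\tau$. Then*

$$\Lambda(V)\ge\frac1{4\pi}\sum_iV_i\log_+(1/V_i)-o(m\ell).$$

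*In addition, $\Lambda(V)\ge\log(m/\tau)$ for every $\tau>0$.*

Theorem 4.1 uses Lemmas 4.1–4.5. Theorem 4.2 uses all the lemmas except Lemma 4.3.

**Proof of Theorem 4.1.** Take $a=b$.

*Upper bound.* The integral over $\beta$ is a gamma integral:

$$\int p(y\mid\beta\mathbf 1+\phi)\,d\beta=\Gamma(m)e^mm^{-m}\max_\beta p(y\mid\beta\mathbf 1+\phi).$$

The factor before the maximum is bounded. By Lemma 4.2,

$$\log p(y\mid\tau)\le\log\mathbb E\,e^{(y-\mu)'\phi-F(\phi)}+o(m\ell).$$

By Lemma 4.1, the centered Gaussian variable $(y-\mu)'\phi$ has variance at most $2U_b$. For fixed $t>1$, Hölder's inequality and Lemma 4.3 bound the right side by $tU_b/(t-1)-bS_b+o(m\ell)$. Since $U_b=O(m\ell)$ and $t$ is arbitrarily large, the upper bound follows.

*Lower bound.* Let $\eta^*=\eta^{(b)}-C_1\sqrt\ell\,\mathbf 1$, where $C_1$ is a large constant. With $K$ from Lemma 4.5, let

$$\xi\sim N\{0,\tau^{-1}(H+K)^{-1}\},\qquad Z_i=E_ie^{\eta_i^*+|\xi_i|},\qquad u=y-\tau H\eta^*.$$

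In (1), substitute $\eta=\eta^*+\xi$, insert the factor $e^{-\tau\xi'K\xi/2}\le1$, and use $E_ie^{\eta_i}\le Z_i$. Lemmas 4.4 and 4.5 give

$$\log p(y\mid\tau)\ge U_b-bS_b-o(m\ell)+\log\mathbb E\,e^{u'\xi-\sum_iZ_i}. \tag{8}$$

By symmetry, $e^{u'\xi}$ may be replaced by $\cosh(u'\xi)\ge1$. Auxiliary Fact 4.3 then shows that the expectation is at least $\prod_i\mathbb Ee^{-Z_i}$.

We have $\operatorname{Var}\xi_i\le\gamma^2\log D_i+C\sqrt\ell$. Put $\theta=\min(1,2/\gamma)$, so that $\theta b-\theta^2\gamma^2/2=2$. For $C_1$ large enough,

$$\mathbb EZ_i^\theta\le D_i^{-2}/\ell\quad\text{if }y_i=0,\qquad \mathbb EZ_i\le y_i\quad\text{if }y_i\ge1, \tag{9}$$

where the second bound uses $D_i=1$. In the first case, $1-e^{-z}\le z^\theta$ gives $\mathbb Ee^{-Z_i}\ge\exp(-2D_i^{-2}/\ell)$. In the second, Jensen's inequality gives $\mathbb Ee^{-Z_i}\ge e^{-y_i}$. By Lemma 4.4, the product is at least $e^{-Cm}$. □

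**Proof of Theorem 4.2.** Take $a=2$.

*The mode.* At $\eta=\eta^{(2)}-(\log\ell)\mathbf 1$, Lemma 4.4 gives $\sum_iE_ie^{\eta_i}\le Cm$. Hence $M(\tau)\ge U_2-2S_2-o(m\ell)$. Conversely, apply Lemma 4.2 at $\hat\eta$, complete the square, and use (2):

$$M(\tau)\le\frac{\|y-\mu\|^2-\|\hat\mu-\mu\|^2}{2\tau}-2S_2+o(m\ell).$$

Together with Lemma 4.1, these bounds prove the formula for $M(\tau)$. They also force $\|y-\mu\|^2=2\tau U_2+o(m\ell)$ and

$$\|\hat\mu-\mu\|^2=o(m\ell),\qquad \frac\tau2\hat\eta'H\hat\eta=\frac{\|y-\hat\mu\|^2}{2\tau}=U_2+o(m\ell). \tag{10}$$

By (3), it remains to show that $\Lambda(\hat V)=\gamma^2S_2+o(m\ell)$.

*Upper bound for the determinant.* Since $\log\det$ is increasing and concave, Lemma 4.5 gives

$$\Lambda(\hat V)\le\Lambda(K+\hat V)\le\Lambda(K)+\operatorname{tr}\{(H+K)^{-1}\hat V\}\le\gamma^2\hat\mu'\log D+o(m\ell).$$

By (10) and Lemma 4.4, $(\hat\mu-\mu)'\log D=o(m\ell)$. Also, $D_i\le r$ on $B_{x_j,r}$, so $\mu'\log D\le S_2$ by (6).

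*Lower bound for the determinant.* Use (2), then $\sum_i\log y_i!=y'v+O(m)$, and finally (10):

$$\begin{aligned}\sum_i\hat\mu_i\log\hat\mu_i&=y'\hat\eta-\tau\hat\eta'H\hat\eta+O(m)\\&=M(\tau)-\frac\tau2\hat\eta'H\hat\eta+y'v+O(m)=y'v-2S_2+o(m\ell).\end{aligned}$$

At occupied sites, $\hat\mu_i\log\hat\mu_i\ge\hat\mu_iv_i-y_i$. Therefore

$$\sum_i\hat\mu_i\log_+\hat\mu_i\ge\hat\mu'v-m=y'v-\tau v'H\hat\eta-m\ge y'v-Cm\sqrt\ell,$$

by the Cauchy–Schwarz inequality, (10) and Lemma 4.4. Subtracting gives $\sum_i\hat\mu_i\log_+(1/\hat\mu_i)\ge2S_2-o(m\ell)$. Lemma 4.6 now yields $\Lambda(\hat V)\ge\gamma^2S_2-o(m\ell)$. □

## 5 Model selection and estimation

The nonspatial model has $\phi=0$. Its marginal likelihood is

$$p_0(y)=\Gamma(m)\Big(\sum_iE_i\Big)^{-m}\prod_i\frac{E_i^{y_i}}{y_i!}\le e^{-2m\ell+Cm}. \tag{11}$$

Call a sequence of data sets with $L\to\infty$ *scattered* if

$$\frac1{m\ell}\sum_j\int_1^L\mathbb 1\{k_j(r)>1\}\frac{dr}r\to0.$$

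Under the nonspatial model, $\mathbb E\{k_j(r)-1\mid m\}\le Cr^2/L^2$ when the events are listed in random order. Thus such data are scattered in probability.

**Corollary 5.1.** *Let $\Delta=I_b-J$. Under the assumptions of Section 2,*

$$\log\frac{\tilde p(y\mid\tau)}{p(y\mid\tau)}=\sum_j\int_1^L\Delta\{k_j(r)\}\frac{dr}r+o(m\ell),$$

*where $\Delta(k)=0$ for $k\le4\pi\tau$ and $\Delta(k)>0$ for $k>4\pi\tau$. For scattered data, the left side divided by $m\ell$ tends to $\max(0,1-4\pi\tau)$.*

**Proof.** If $\gamma\le2$, then $J(k)$ is the objective in (4), with $a=b$, evaluated at $q=\min\{1,2/(\gamma^2k)\}$. This point is the unique maximizer exactly when $\gamma^2k\le2$. If $\gamma>2$, then $I_b(k)=2/k>J(k)$. Finally, $\Delta$ is bounded and $I_b(1)=2$ for every $\tau$. □

Let $\Pi$ be a fixed proper prior on $\tau\in(0,\infty)$ with $\Pi(\tau<\varepsilon)>0$ for every $\varepsilon>0$. The exact Bayes factor is $\mathrm{BF}=\int p(y\mid\tau)\Pi(d\tau)/p_0(y)$. Let $\widetilde{\mathrm{BF}}$ and $\tilde\Pi(\cdot\mid y)$ be the Bayes factor and the posterior computed with $\tilde p$ in place of $p$.

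**Corollary 5.2.** *(a) For every $\varepsilon\in(0,1/2)$ there is $L_0=L_0(\varepsilon,\Pi,\kappa)$ such that every data set with $L\ge L_0$ satisfies*

$$\widetilde{\mathrm{BF}}\ge(n/m)^{(1/2-\varepsilon)m}.$$

*(b) Let all $E_i=1$, and let the counts be independent Poisson with a fixed mean $\lambda>0$. If $\lambda$ is small enough, depending on $\Pi$, there is $c>0$ such that $P(\widetilde{\mathrm{BF}}\ge e^{cn})\to1$ as $n\to\infty$. In contrast, $\mathrm{BF}\to0$ in probability.*

**Proof.** Choose a compact subset of $(0,\varepsilon/(4\pi))$ with positive prior mass. On it, $J\le1+\varepsilon$. Theorem 4.2 and (11) give $\log\widetilde{\mathrm{BF}}\ge(1-\varepsilon)m\ell-o(m\ell)$. This proves (a) and, since $m/n\to\lambda$ in probability, the first claim of (b).

For the last claim, integration over $\beta$ shows that $mp(y\mid\tau)$ is a probability distribution $P_\tau$ on data sets with total $m$. It draws $\phi$ from its prior, and then draws $m$ independent events with probabilities proportional to $E_ie^{\phi_i}$. Likewise, $mp_0$ is the null distribution given $m$.

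Let $f(i)=\cos(2\pi i_1/N)$, an eigenvector of $H$. Let $\mathcal A$ be the event that $f(x_1),\dots,f(x_m)$ have sample mean in $[-\varepsilon,\varepsilon]$ and sample variance at least $1/3$. Its null probability tends to one.

Write $\phi=\zeta f+\phi^\perp$, where $\phi^\perp$ is orthogonal to $f$. Then $\zeta$ is independent of $\phi^\perp$ and is normal with density at most $C\sqrt\tau$. Given $\phi$, the mean and variance of $f$ at an event are $\psi'(\zeta)$ and $\psi''(\zeta)$, where $\psi(\zeta)=\log\sum_ie^{\zeta f(i)+\phi_i^\perp}$. Since $\psi'$ is increasing, the set $\{|\psi'|\le2\varepsilon,\ \psi''\ge1/4\}$ has length at most $16\varepsilon$. Chebyshev's inequality therefore gives

$$\mathbb E_0(\mathrm{BF}\,\mathbb 1_{\mathcal A}\mid m)=\int P_\tau(\mathcal A)\,\Pi(d\tau)\le\int\min(1,C\varepsilon\sqrt\tau)\,\Pi(d\tau)+\frac C{m\varepsilon^2}.$$

Let $n\to\infty$ and then $\varepsilon\to0$. □

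**Corollary 5.3.** *Let $L\to\infty$ along scattered data sets, or along arbitrary data sets with $m$ fixed. Then $\tilde\Pi(\tau<\varepsilon\mid y)\to1$ for every $\varepsilon>0$. If $m$ is fixed and $y$ is drawn from $\int P_\tau\,\Pi(d\tau)$, the total variation distance between the approximate and exact posteriors of $\tau$ tends to one in probability.*

**Proof.** Put $W=\sum_j\int_1^Lk_j(r)^{-1}dr/r$. In both cases $W/(m\ell)$ is eventually bounded away from zero. We may assume $\varepsilon<1/(8\pi)$.

Since $kJ(k)\ge\min(2,1+4\pi\tau)$, Theorem 4.2 gives

$$\log\tilde p(y\mid\tau)\le-(1+4\pi\varepsilon)W+o(m\ell)$$

uniformly for $\tau\in[\varepsilon,1/(2\pi)]$. This bound also holds uniformly for larger $\tau$. Indeed, (3), the last claim of Lemma 4.6 and the monotonicity of $M$ give

$$\log\tilde p(y\mid\tau)\le M\{1/(2\pi)\}+C\le-3W/2+o(m\ell),$$

because $kI_2(k)\ge3/2$ when $\gamma=1$. On a compact subset of $(0,\varepsilon/2)$ with positive prior mass, $\log\tilde p(y\mid\tau)\ge-(1+2\pi\varepsilon)W-o(m\ell)$. The first claim follows.

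For the second, the exact posterior probability of $\{\tau<\varepsilon\}$ has expectation $\Pi(\tau<\varepsilon)$, which is arbitrarily small. □

Two computable quantities do have the correct leading term. The first needs one penalized fit and no determinant. The second is the Gaussian variational lower bound, obtained by applying Jensen's inequality to (1) under a Gaussian distribution for $\eta$ and optimizing that distribution.

**Corollary 5.4.** *Under the assumptions of Section 2, $\log p(y\mid\tau)=(b/2)M(b\tau/2)+o(m\ell)$. In particular, for $\tau\ge1/(8\pi)$,*

$$\log p(y\mid\tau)=\Big(1+\frac1{8\pi\tau}\Big)M\Big(\tau+\frac1{8\pi}\Big)+o(m\ell).$$

*For $\tau\ge1/(8\pi)$, the Gaussian variational lower bound is also within $o(m\ell)$ of $\log p(y\mid\tau)$.*

**Proof.** Replacing $\tau$ by $b\tau/2$ replaces $\gamma^2$ by $2\gamma^2/b$. By (4), this turns $I_2$ into $2I_b/b$, and the theorems give the first claim. Next, by Lemmas 4.4 and 4.5, the variational bound at the distribution of $\eta^*+\xi$ in (8) is at least $U_b-bS_b-o(m\ell)-\sum_i\mathbb EZ_i$. For $\tau\ge1/(8\pi)$ we have $\theta=1$, so the sum is $O(m)$ by (9). □

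## 6 Discussion

For rare events on the toroidal lattice, local counts of events determine the log marginal likelihood to leading order. The Laplace approximation overweights every cluster of more than $4\pi\tau$ events. When $\tau<1/(4\pi)$ this includes isolated events, which is why the error affects every data set.

The results have several limitations. They are leading-order statements, and we have not computed $L_0$. For scattered data, the spatial and nonspatial models share the leading term $-2m\ell$, so Theorem 4.1 alone does not choose between them. Corollaries 5.2 and 5.3 integrate over all $\tau$, whereas software that explores one local mode may never reach the affected values. Covariates are covered only as bounded contributions to $\log E_i$. Lattices with boundary, irregular maps, other exponential families and the next term of the expansion remain open.

## Appendix: Proofs of the lemmas

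**Proof of Lemma 4.1.** By (5),

$$(\delta_x-\nu_{x,r})'H^+(\delta_z-\nu_{z,r'})=g_{x,r}'(\delta_z-\nu_{z,r'})\le g_{x,r}(z).$$

The same holds with the two vectors interchanged. So, for $r,r'\le L$, the left side is at most

$$\frac1{2\pi}\int_1^L\mathbb 1\{|x-z|\le t<\min(r,r')\}\frac{dt}t.$$

Now $y-\mu=\sum_{j,r}w_{jr}(\delta_{x_j}-\nu_{x_j,r})$. By (6) and $2q_jq_{j'}\le q_j^2+q_{j'}^2$,

$$\|y-\mu\|^2\le\frac1{2\pi}\int_1^L\sum_{j,j':\,|x_j-x_{j'}|\le t}q_j(t)q_{j'}(t)\frac{dt}t\le\frac1{2\pi}\sum_j\int_1^Lk_jq_j^2\frac{dt}t=2\tau U_a.\qquad\square$$

**Proof of Lemma 4.2.** Fix a site $i$. For $r>1$, apply (7) to the events with $i\in B_{x_j,r}$. For $r=1$, only the events at $i$ have this property. Thus

$$\sum_{j,r}\frac{w_{jr}}{\ell y_{x_j}}\mathbb 1(i\in B_{x_j,r})\le\frac{1+Ta/\gamma^2}\ell\le E_i.$$

Multiply by $e^{\eta_i}$, sum over $i$, and use $e^z\ge z$:

$$\sum_iE_ie^{\eta_i}\ge\sum_{j,r}w_{jr}\,e^{\nu_{x_j,r}'\eta+F_{x_j,r}(\eta)-\log(\ell y_{x_j})}\ge\mu'\eta+F(\eta)-y'v-m\log\ell.$$

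Since $\sum_i\log y_i!\ge y'v-m$, the first claim follows. By Jensen's inequality and (5),

$$F_{x,r}(\eta)\ge-\sum_i\nu_{x,r}(i)\log\nu_{x,r}(i)\ge\max(0,2\log r-C). \tag{12}$$

The second claim now follows from (6). □

**Proof of Lemma 4.3.** Fix $\varepsilon\in(0,1)$. In this proof, constants $c>0$ may depend on $\varepsilon$.

*One box.* Let $h$ be harmonic on $B_{x,r}$, let $\xi\sim N(0,\tau^{-1}G_{x,t_r})$, and write $\nu=\nu_{x,r}$. We claim that, for large $r$ and uniformly in $h$,

$$P\{F_{x,r}(h+\xi)<(b-\varepsilon)\log r\}\le e^{-c(\log r)^2}. \tag{13}$$

We may assume $h(x)=0$. Then $\nu'h=0$, because $\nu$ is an average of exit distributions. By (5),

$$\sum_{i,i'}\nu(i)\nu(i')\log\frac r{\langle i-i'\rangle}\le C, \tag{14}$$

so $\operatorname{Var}(\nu'\xi)\le C$ by Auxiliary Fact 4.1. We may therefore restrict attention to the event $|\nu'\xi|\le(\varepsilon/4)\log r$.

The maximum of $h$ is attained on the boundary of the box, where $\xi=0$. If it is at least $b\log r$, the claim follows. Otherwise, apply Auxiliary Fact 4.1 to $b\log r-h$. This gives $|h|\le(\varepsilon/4)\log r$ on $B(x,\sigma t_r)$ for a small fixed $\sigma<\varepsilon/8$. Moreover,

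$$\sup_{0<\alpha<1}\{2(1-\alpha^2)+2\gamma\alpha\}=b.$$

Choose $\alpha$, from a finite set depending only on $\varepsilon$ and $\kappa$, that attains this supremum within $\varepsilon/4$. By Auxiliary Fact 4.2, outside an event of probability $e^{-c(\log r)^2}$,

$$\log\sum_{i\in B(x,\sigma t_r)}e^{\xi_i}\ge(b-\varepsilon/2)\log r.$$

This proves (13).

*Disjoint boxes.* Let $\chi_{jr}$ be the indicator that $r\ge L^\varepsilon$ and $F_{x_j,r}(\phi)<(b-\varepsilon)\log r$. Consider $d$ pairs $(j,r)$ with $r\ge L^\varepsilon$ whose boxes are disjoint. Subtract from $\phi$ its value at a boundary site of one box, which leaves the indicators unchanged. Given the resulting field outside the interiors, its restrictions to the boxes are independent and have the form $h+\xi$ above. By (13), all $d$ indicators equal one with probability at most $e^{-cd\ell^2}$.

*All boxes.* By (6) and (12),

$$bS_b-F(\phi)\le C\varepsilon m\ell+bm\sqrt\ell+b\ell\sum_{j,r}w_{jr}\chi_{jr}. \tag{15}$$

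For each $r\in\mathcal R$ with $r\ge L^\varepsilon$, partition the torus into equal squares of side between $r/3$ and $r/2$. Color them with a bounded number of colors so that squares of the same color are more than $r$ apart. Group the pairs $(j,r)$ by $r$ and by the color of the square containing $x_j$. There are $Q\le CT$ groups.

Put $\lambda=Qtb\ell=O(\ell^{3/2})$ and $w_*=b/\gamma^2$. For the events in one square, (7) and convexity give

$$\exp\Big(\lambda\sum_jw_{jr}\chi_{jr}\Big)\le1+e^{\lambda w_*}\sum_j\frac{w_{jr}}{w_*}\chi_{jr}.$$

Multiply these inequalities over the at most $m$ occupied squares of one group, and expand the product. Each term involves disjoint boxes. Hence, for large $L$,

$$\mathbb E\exp\Big(\lambda\sum_{\text{group}}w_{jr}\chi_{jr}\Big)\le(1+e^{\lambda w_*-c\ell^2})^m\le2^m.$$

Hölder's inequality over the $Q$ groups gives $\mathbb E\exp(tb\ell\sum_{j,r}w_{jr}\chi_{jr})\le2^m$. Since $\varepsilon$ is arbitrary, (15) proves the lemma. □

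**Proof of Lemma 4.4.** First,

$$\sum_iD_i^{-2}\le \frac n{L^2}+\sum_j\sum_{i:\,|i-x_j|\le L}\langle i-x_j\rangle^{-2}\le Cm\ell.$$

Neighbors satisfy $|\log D_i-\log D_{i'}|\le1/\min(D_i,D_{i'})$, which gives the second bound. The third follows from $s_1\le8$ and $v_i^2\le y_i$.

For a point $z$ of the continuous torus, let $d_k(z)$ be the distance to its $k$th nearest event, with $d_k=\infty$ for $k>m$. Put $A(k)=\min(\gamma^2k,a)$ and

$$f(z)=-\sum_{k\ge1}\{A(k)-A(k-1)\}\log\min[L,\max\{1,d_k(z)\}].$$

The coefficients in braces are nonnegative and sum to $a$, and each finite $d_k$ is $1$-Lipschitz. Thus $f$ is $a$-Lipschitz, $f(i)\le-a\log D_i$, and

$$f(x_j)=-\int_1^L[a-A\{k_j(r)\}]\frac{dr}r. \tag{16}$$

We claim that

$$\int|\nabla f|^2\le2\pi\sum_j\int_1^L\frac{A\{k_j(r)\}^2}{k_j(r)}\frac{dr}r+o(m\ell). \tag{17}$$

Write $\rho=d_1(z)$. Almost everywhere, $|\nabla f|\le a/\max(1,\rho)$, and $\nabla f=0$ where $\rho>L$. Hence the points with $\rho\notin(1,L/2)$ contribute $O(m)$.

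For any other $z$, let $x_j$ be a nearest event, and put $\varepsilon=\ell^{-1/2}$ and $k=k_j(\varepsilon\rho)$. The $k$ events within $\varepsilon\rho$ of $x_j$ lie at distances between $\rho$ and $(1+\varepsilon)\rho$ from $z$. There are three cases.

(i) Suppose $k>1/\varepsilon$. Then

$$|\nabla f(z)|^2\le4a^2\varepsilon\sum_{j'}|z-x_{j'}|^{-2}\,\mathbb 1(1<|z-x_{j'}|<L).$$

These points contribute at most $C\varepsilon m\ell$.

(ii) Suppose $k\le1/\varepsilon$ and $k_j(\rho/\varepsilon)>k$. Then $\varepsilon\rho<d_{k+1}(x_j)\le\rho/\varepsilon$. So $\log|z-x_j|$ lies in a union of at most $1/\varepsilon$ intervals of length $2\log(1/\varepsilon)$, which depends only on $j$. Integration in polar coordinates around each event bounds the contribution by $Cm\varepsilon^{-1}\log(1/\varepsilon)$.

(iii) Otherwise $k_j(\rho/\varepsilon)=k$. All other events are farther than $\rho/\varepsilon-\rho$ from $z$. Hence

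$$|\nabla f(z)|\le\{A(k)+2a\varepsilon\}/\rho\le(1+C\varepsilon)A(k)/\rho.$$

Write $\rho_{j'}=|z-x_{j'}|$. Each of the $k$ nearby events has $k_{j'}(\rho_{j'})=k$. Therefore

$$|\nabla f(z)|^2\le(1+C\varepsilon)\sum_{j'}\frac{A\{k_{j'}(\rho_{j'})\}^2}{k_{j'}(\rho_{j'})\,\rho_{j'}^2}\,\mathbb 1(1<\rho_{j'}<L).$$

A circle of radius $r$ in the torus has length at most $2\pi r$, so integration proves (17).

Let $\bar f_i$ be the average of $f$ over the unit square centered at $i$. Then $|\bar f_i-f(i)|\le a$. Writing neighbor differences as averages of partial derivatives and using Jensen's inequality gives $\bar f'H\bar f\le\int|\nabla f|^2=O(m\ell)$.

Set $\eta^{(a)}=\bar f+v$. The pointwise bound holds. Also, $y'v\ge\sum_i\log y_i!$, and adding $v$ changes the quadratic form by $O(m\sqrt\ell)$. The last claim now follows from (16), (17) and the identity

$$-a+A(k)-\pi\tau A(k)^2/k=-I_a(k).\qquad\square$$

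**Proof of Lemma 4.5.** We first recall the standard estimate

$$2\pi H^+_{ix}=\log\frac N{\langle i-x\rangle}+O(1). \tag{18}$$

To verify it, note that by (5), $H^+\delta_x$ equals $g_{x,N}$, minus its mean, plus $H^+\nu_{x,N}$. By Auxiliary Fact 4.1, $2\pi g_{x,N}(i)$ equals the right side of (18) and has bounded mean. The last term has bounded entries by the Cauchy–Schwarz inequality, since each row of $H^+$ has squared length $n^{-1}\sum_{k<n}s_k^{-2}\le Cn$ and $\sum_i\nu_{x,N}(i)^2\le C/n$.

Next, let $u$ and $\nu$ be probability vectors, let $\lambda>0$, and suppose that $K-\lambda\nu\nu'$ is positive semidefinite. Then

$$\det(H+\lambda\nu\nu')=\lambda\Omega,\qquad u'(H+K)^{-1}u\le\lambda^{-1}+\|u-\nu\|^2. \tag{19}$$

The identity holds because the adjugate of $H$ is $\Omega\mathbf 1\mathbf 1'$. The inequality follows from $|u'f|\le|\nu'f|+\|u-\nu\|(f'Hf)^{1/2}$ and the Cauchy–Schwarz inequality.

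Choose a maximal set $\mathcal G$ of sites with mutual distances greater than $L$. It has at most $Cm$ elements, and every site is within $L$ of it. It can be ordered so that each element after the first is within $3L$ of an earlier one. List the vectors $\nu_{z,L}$, $z\in\mathcal G$, in this order, followed by all $\nu_{x_j,r}$ with $r\in\mathcal R$. Let $K$ be the sum of $\nu\nu'$ over the list.

Add these terms to $H$ one at a time. After the first, the determinant is $\Omega$. Each later vector $u$ has a predecessor $\nu$ such that the union of their supports has diameter at most $5L$. Thus $\|u-\nu\|^2\le C\ell$ by (18) and convexity. By (19), adding $uu'$ multiplies the determinant by a factor between $1$ and $C\ell$. Therefore $0\le\Lambda(K)\le CmT\log\ell=o(m\ell)$.

For each site $i$, the list contains a vector $\nu_{z,r}$ with $|i-z|\le r\le D_ie^{\sqrt\ell}$. By (14) and (18),

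$$2\pi\|\delta_i-\nu_{z,r}\|^2\le\log N-2\log\frac N{2r}+\log\frac Nr+C\le\log r+C.$$

Applying (19) with $u=\delta_i$ finishes the proof. □

**Proof of Lemma 4.6.** Let $\nu=\tau V\mathbf 1/m$. By the Cauchy–Schwarz inequality, $V-(m/\tau)\nu\nu'$ is positive semidefinite. Hence (19) gives $\Lambda(V)\ge\log(m/\tau)$.

By (18) and (19), the diagonal of $(H+V)^{-1}$ is at most $C\log N$. Let $V^*$ be diagonal with entries $V_i^*=V_i+(n\log N)^{-1}$. Concavity gives $\Lambda(V^*)\le\Lambda(V)+C$. Since $e^{-tH}$ has constant diagonal, Auxiliary Fact 4.4 gives

$$\operatorname{tr}e^{-t(H+V^*)}\le n^{-1}\sum_{i,k}e^{-t(s_k+V_i^*)}.$$

The formula $\log z=\int_0^\infty(e^{-t}-e^{-tz})\,dt/t$ turns this into $\log\det(H+V^*)\ge n^{-1}\sum_{i,k}\log(s_k+V_i^*)$. Subtract $\log\Omega$, treat $s_n=0$ separately, and use $\log(1+z)\ge z/(1+z)$:

$$\Lambda(V)\ge-\log\log N-C+\sum_i\frac{V_i}n\sum_{k<n}\frac1{s_k+V_i}.$$

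The eigenvalue at frequency $u\in\mathbb Z^2$ is $4\sin^2(\pi u_1/N)+4\sin^2(\pi u_2/N)\le4\pi^2|u|^2/n$. Comparison with an integral gives

$$\frac1n\sum_{k<n}\frac1{s_k+V_i}\ge\sum_{0<|u|<N/2}\frac1{4\pi^2|u|^2+nV_i}\ge\frac1{4\pi}\log\frac n{1+nV_i}-C.$$

Discard the sites with $V_i>1$, whose terms are nonnegative. At the others, use $V_i\log\{n/(1+nV_i)\}\ge V_i\log(1/V_i)-1/n$. The total error is $O(m+\log\log N)$, which is $o(m\ell)$ because $\log N=\ell+\tfrac12\log m$. □
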